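# A Bounded Change of Size Makes the Leading Spectrum of Every Graph Simple and Visible to Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph densities describe a graph independently of its size, but message-passing networks cannot compute them. We show that changing the size by a bounded number of vertices removes this obstruction. Take any graph on $N$ vertices and delete each vertex independently with probability $t/N$. Except with probability $\mathrm{poly}(1/\epsilon,\log t)/\sqrt t$, every eigenvalue of magnitude at least $\epsilon N$ is then simple, and its eigenvector is not orthogonal to the all-ones vector. The bound depends on neither the graph nor $N$, and its rate in $t$ is optimal up to logarithms. As a consequence, one pass of ordinary message passing over the remaining graph approximately recovers all subgraph densities of the original.

## 1. Introduction

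Graph classifiers are often trained at one size and deployed at another. Bevilacqua, Zhou and Ribeiro (2021) describe this shift with a causal model in which the training and test graphs are nested samples from one graphon. They prove that the vector $\Gamma_{\text{1-hot}}$ of induced subgraph densities is approximately invariant to the shift. They also run graph neural networks (GNNs) on induced subgraphs, and point out that doing so loses expressive power.

The blind spots of message passing can be very large. No message-passing GNN distinguishes two disjoint copies of $K_d$ from $K_{d,d}$ minus a perfect matching, although only the first has triangles. This example, however, rests on an exact tie, which a small change of size would break while leaving the densities intact.

*Is every large blind spot of message passing this fragile?* If so, must the change of size grow with the graph?

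In this work we show that a bounded change suffices, for every graph. Deleting vertices is much weaker than marking them. The network sees only the remaining graph, and is not told which vertices lost neighbors.

**Contributions.**

1. We prove that a few random deletions make the leading eigenvalues of any bounded symmetric matrix simple, with eigenvectors that overlap the all-ones vector (Theorem 1). We assume no eigengap and no randomness in the entries.
2. We deduce that message passing of logarithmic depth recovers the leading eigenvectors, the graph up to small cut distance, and its subgraph densities (Theorem 2). The number of deletions depends only on the accuracy.
3. We show that the rate $t^{-1/2}$ is optimal, and that cut distance cannot be replaced by edit distance (Proposition 1).

## 2. Size Changes: A Model Based on Random Deletions

In the causal model of Bevilacqua et al., the smaller graph is an induced subgraph of the larger one. We keep this mechanism and let the larger graph be arbitrary.

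**Definition 1 (Perturbed graph).**

- $A$ is a real symmetric matrix with entries in $[-1,1]$, indexed by a set $V$ of size $N$. The main case is the adjacency matrix of a graph $\mathcal G$, possibly with discrete vertex attributes.
- For $2\le t\le N/2$, the deleted set $T$ contains each vertex independently with probability $t/N$.
- The surviving set is $S=V\setminus T$. We observe only the principal submatrix $A_S$, or the induced subgraph $\mathcal G_S$.

**Definition 2 (Leading and main eigenvalues).** Given $0<\epsilon<1$, an eigenvalue $\lambda$ of $A_S$ is *leading* if $|\lambda|\ge\epsilon N$. It is *main* if it has an eigenvector that is not orthogonal to the all-ones vector $\mathbf 1$.

**Notation.** Throughout, $q=\lceil\max(q_0,1/\epsilon,\log t)\rceil$, where $q_0$ is a large absolute constant. The letters $C$ and $c$ denote positive absolute constants. Matrix norms are operator norms unless marked $F$ for Frobenius.

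**Message passing.** Color refinement starts from the vertex attributes. In each round it appends to every color the multiset of neighboring colors. On graphs of bounded size, GNNs can compute exactly the functions of the resulting color histogram (Xu et al., 2019; Morris et al., 2019). *Linear* message passing computes the walk counts $A_S^l\mathbf 1$, which are constant on color classes after $l$ rounds.

**Two-block example.** Let $A$ equal $1$ inside two equal blocks and $1/2$ between them. Its eigenvalue $N/4$ is simple but not main, so message passing does not see the blocks. This eigenvalue becomes main when the blocks lose different numbers of vertices. Simplicity alone is therefore not enough.

## 3. Size-Invariant Representations from Message Passing

**The shortcomings of generic perturbation arguments.** A genericity argument would perturb the vertex weights continuously. Deletions explore only weights in $\{0,1\}$, where a nonzero polynomial can vanish with high probability. First-order perturbation theory does not settle the question either, since an overlap and its first derivatives can be tiny together.

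### 3.1 The Leading Spectrum After a Size Change

**Theorem 1 (Leading eigenvalues are simple and main).** *For every $A$ as in Definition 1, with probability at least*
$$1-q^{111}/\sqrt t,$$
*every leading eigenvalue of $A_S$ is simple, lies at distance at least $1$ from the other eigenvalues, and has a unit eigenvector $\phi$ with*
$$|\langle\phi,\mathbf 1\rangle|\ge N^{-q^3}.$$

The probability does not involve $N$. A number of deletions polynomial in $1/\epsilon$ works at all large sizes.

On this event the leading eigenvectors have no basis ambiguity, and the rule $\langle\phi,\mathbf 1\rangle>0$ fixes their signs. Moreover, the total walk counts $\mathbf 1^{\mathsf T}A_S^l\mathbf 1$ determine the leading spectrum, which is the set of large poles of $\mathbf 1^{\mathsf T}(z-A_S)^{-1}\mathbf 1$.

When the environment already randomizes the size, nothing needs to be deleted.

**Corollary 1.** *Sample a graph from any graphon, with a Poisson number of vertices of mean $n$. With probability $1-O(n^{-1/20})$, uniformly in the graphon, all its eigenvalues of magnitude at least $n^{1-1/250}$ are simple and main.*

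The proof of Theorem 1 has three parts.

1. A convexity argument separates the leading eigenvalues.
2. To each vertex we attach a determinant, which has a zero near $\lambda$ whenever the overlap is tiny. We evaluate these determinants in a frame that moves with $\lambda$. Their ratios are close to ratios of low-degree polynomials in the deletion indicators, so one more deletion rarely changes them.
3. An exact deletion formula and a winding-number argument show that a zero near $\lambda$ forces the ratios to change often.

### 3.2 Recovering the Subgraph Densities

Run color refinement on $\mathcal G_S$ for $L=\lceil Cq^3\log N\rceil$ rounds. Let $P$ average over the color classes, and put $\bar A=PA_SP$. The histogram after $L+1$ rounds gives the class sizes and the edge counts between classes, so it determines $\bar A$ up to relabeling.

For an attributed graph $F$ on $\{1,\dots,k\}$, define
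$$\hat t(F)=|S|^{-k}\sum_{\varphi}\ \prod_{ab\in E(F)}\bar A_{\varphi(a)\varphi(b)}\prod_{ab\notin E(F)}\bigl(1-\bar A_{\varphi(a)\varphi(b)}\bigr).$$
The sum is over attribute-preserving maps into $S$, and the products are over pairs $a<b$. Let $t_{\rm ind}(F,\mathcal G)$ be the fraction of injections into $V$ that are isomorphisms of $F$ onto an induced subgraph.

**Theorem 2 (One pass suffices).** *For every graph $\mathcal G$, with probability at least $1-2q^{111}/\sqrt t$:*

1. *every leading unit eigenvector is within $1/N$ of $\operatorname{span}(\mathbf 1,A_S\mathbf 1,\dots,A_S^L\mathbf 1)$;*
2. *$\|A_S-\bar A\|\le2\epsilon N+2$, so $\bar A$ is within cut distance $O(\epsilon+1/N)$ of $\mathcal G_S$;*
3. *$|\hat t(F)-t_{\rm ind}(F,\mathcal G)|\le Ck^2(\epsilon+t/N)$ for every $k\le N$ and every $k$-vertex $F$.*

Thus a function of the color histogram approximates $\Gamma_{\text{1-hot}}(\mathcal G)$ on every large input, including regular graphs. By the triangle inequality, it inherits the approximate size invariance in Theorem 1 of Bevilacqua et al. The same $t$ serves in training and in test.

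**Practical considerations.** These results concern expressive power. The exponent $111$ is not optimized and gives no practical value of $t$. The decoder needs high numerical precision, and we make no claim that training finds it.

## 4. Related Work

**Simple spectrum and controllability.** Tao and Vu (2017) prove that random symmetric matrices have simple spectrum. O'Rourke and Touri (2016) prove Godsil's conjecture that almost all graphs have only simple main eigenvalues. These results cover the entire spectrum and use independent entries. Koltchinskii and Giné (2000) give limit laws for the spectrum of samples from a fixed kernel. Theorem 1 covers only the leading spectrum, but holds for every matrix after boundedly many deletions.

**Smoothed analysis of color refinement.** Color refinement identifies almost all graphs (Babai, Erdős and Selkow, 1980). Improving on Gaudio, Rácz and Sridhar (2022), Anastos, Kwan and Moore (2024) show that it identifies any graph after $O(N\log N)$ random edge flips. Our perturbation leaves every adjacency among the survivors unchanged, and our conclusion is necessarily approximate.

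**Expressiveness through subgraphs and randomness.** The closest architecture is DropGNN (Papp et al., 2021). It aggregates many runs with random deletions, and its guarantees use a number of runs that grows with the neighborhood size. Cotta, Morris and Ribeiro (2021) also aggregate over vertex-deleted subgraphs, while Abboud et al. (2021) add random features. Theorem 2 uses one run and no added features. Wang and Zhang (2022) prove that linear spectral GNNs are universal when no eigenvalue is repeated and no frequency is missing from the input. Theorem 1 establishes these two conditions on the leading adjacency spectrum, for the constant input.

**GNNs on graphons.** Networks with bounded depth and Lipschitz constants cannot separate fractionally isomorphic graphons (Böker et al., 2023). This is consistent with Theorem 2, whose decoder uses information that vanishes in the graphon limit.

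**Tools.** We use the asymptotic Gotsman–Linial bound, proved by OpenAI (2026). Our sorting weights adapt the product polynomial of Newman (1964).

## 5. Tightness Results

**Proposition 1.**

1. *For large $N$, if $\mathcal G$ is two equal disjoint cliques, then with probability at least $c/\sqrt t$ the matrix $A_S$ has a repeated eigenvalue above $N/10$.*
2. *If $t$ is an integer and $\mathcal G$ is $4t$ equal disjoint cliques, then with probability at least $1/2$ the eigenvalue $N/(4t)-1$ remains repeated.*
3. *For arbitrarily large $N$ there is a graph with the following property. After any deletion of fewer than $\log_2N$ vertices, $\mathcal G_S$ shares all its color histograms with a graph at edit distance at least $cN^2$ from it.*

The first part shows that the rate in $t$ is optimal up to logarithms. The second shows that $t$ must grow polynomially in $1/\epsilon$. The third rules out an edit-distance version of Theorem 2 with bounded $t$.

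## 6. Conclusions

Subgraph densities survive a small change of size, while the coincidences that hide them from message passing do not. We proved this for every graph, with a number of deletions independent of its size.

Our proofs leave three questions open: the right power of $1/\epsilon$, whether Theorem 1 holds when exactly $t$ vertices are deleted, and whether polylogarithmically many deletions suffice for edit distance.

## References

- Abboud, Ceylan, Grohe and Lukasiewicz (2021). The surprising power of graph neural networks with random node initialization. IJCAI.
- Anastos, Kwan and Moore (2024). Smoothed analysis for graph isomorphism. arXiv:2410.06095.
- Babai, Erdős and Selkow (1980). Random graph isomorphism. SIAM J. Comput.
- Bevilacqua, Zhou and Ribeiro (2021). Size-invariant graph representations for graph classification extrapolations. ICML.
- Böker, Levie, Huang, Villar and Morris (2023). Fine-grained expressivity of graph neural networks. NeurIPS.
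- Cotta, Morris and Ribeiro (2021). Reconstruction for powerful graph representations. NeurIPS.
- Gaudio, Rácz and Sridhar (2022). Average-case and smoothed analysis of graph isomorphism. arXiv:2211.16454.
- Koltchinskii and Giné (2000). Random matrix approximation of spectra of integral operators. Bernoulli.
- Morris et al. (2019). Weisfeiler and Leman go neural. AAAI.
- Newman (1964). Rational approximation to $|x|$. Michigan Math. J.
- OpenAI (2026). Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math.
- O'Rourke and Touri (2016). On a conjecture of Godsil concerning controllable random graphs. SIAM J. Control Optim.
- Papp, Martinkus, Faber and Wattenhofer (2021). DropGNN: Random dropouts increase the expressiveness of graph neural networks. NeurIPS.
- Tao and Vu (2017). Random matrices have simple spectrum. Combinatorica.
- Wang and Zhang (2022). How powerful are spectral graph neural networks. ICML.
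- Xu, Hu, Leskovec and Jegelka (2019). How powerful are graph neural networks? ICLR.

# Supplementary Material

## A. Proof of Theorem 1

### A.1 Reductions

All implicit constants are absolute, and $q_0$ is large compared with them. The theorem is trivial unless $t\ge q^{222}$.

If $t/N>q^{-21}$, delete in two independent rounds, the second with probability $q^{-21}$. Condition on the first round and replace its deleted rows and columns by zeros. This preserves $N$, the nonzero eigenvalues and their overlaps, and it lowers $t$ by a factor of at most $q^{21}$. It therefore suffices to prove the failure bound $q^{100}/\sqrt t$ under the assumptions
$$q^{200}\le t\le N/q^{21},\qquad \log t\le q.$$

Write $A_v$ for a column of $A$, $D_x$ for the diagonal matrix of a vector $x$, and $D_S$ for that of the indicator $1_S$. Let $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ be the eigenvalues of $D_SAD_S$. By interlacing, their positive parts do not increase under deletion.

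Since $\|A\|_F\le N$, at most $q^2$ indices $i$ satisfy $\lambda_i(V)\ge N/q$. **Fix one such $i$.** We show that the conclusion fails for $\lambda_i(S)$ with probability $O(q^{97}/\sqrt t)$. A union bound over $i$, for both $A$ and $-A$, then proves the theorem.

### A.2 Separating the eigenvalues

Suppose $\lambda_j(S)\ge N/(8q)$. Take orthonormal eigenvectors $\phi_1,\dots,\phi_j$ of $A_S$, and extend them to $V$ by
$$\phi_a(v)=\lambda_a^{-1}\sum_{w\in S}A_{vw}\phi_a(w).$$
Let $\Phi$ be the matrix with these columns, $\Phi_v\in\mathbb R^j$ its rows, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_j)$. Bessel's inequality gives
$$\sum_a\lambda_a^2\phi_a(v)^2\le N,\qquad\text{so}\qquad|\Phi_v|^2\le64q^2/N.\tag{1}$$

**Lemma 1.** *Let $|S\triangle S'|=m\le N/q^3$ and $Y=\Phi^{\mathsf T}(D_{S'}-D_S)\Phi$. Then $A_{S'}$ has a compression to a $j$-dimensional subspace with matrix*
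$$\Lambda+\tfrac12(Y\Lambda+\Lambda Y)+O(q^4m^2/N).$$

*Proof.* The columns of $D_{S'}\Phi$ have Gram matrix $I+Y$, with $\|Y\|\le64q^2m/N$. Since $AD_S\Phi=\Phi\Lambda$, inequality (1) gives
$$\Phi^{\mathsf T}D_{S'}AD_{S'}\Phi=\Lambda+Y\Lambda+\Lambda Y+O(q^2m^2/N).$$
Multiply on both sides by $(I+Y)^{-1/2}=I-Y/2+O(\|Y\|^2)$, and use $\|\Lambda\|\le N$. ∎

Taking $m=1$, we obtain:
$$\text{one deletion lowers an eigenvalue }\lambda_j\ge N/(8q)\text{ by }O(q^2).\tag{2}$$
In particular, $\lambda_i(S)\ge N/(2q)$ whenever $|T|\le N/q^4$.

**Lemma 2.** *Let $g=q^{66}$ and $j\le i$. Then $\Pr(\lambda_j(S)-\lambda_{j+1}(S)\le g)=O(q^{91}/\sqrt t)$.*

*Proof.* Delete vertices in continuous time, each at rate $1/N$. At time $\tau$ the deletion probability is $p=1-e^{-\tau/N}$. Put
$$\Sigma(S)=\sum_{a\le j}\lambda_a(S),\qquad\Psi(\tau)=\frac{\mathbb E\,\Sigma(S_\tau)}{1-p}.$$
Let $\tau_0$ correspond to $p=t/N$, and let $r=q^4g^2\le t$. We bound $\Psi(\tau_0+r)-\Psi(\tau_0)$ from both sides.

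During this interval $t/N\le p\le3t/N$. More than $N/q^4$ vertices are deleted with probability at most $N^{-10}$, and the contribution of that event is absorbed in the errors below.

*Upper bound.* Differentiating the product measure gives
$$\Psi'(\tau)=\frac1N\,\mathbb E\Big[\frac{\Sigma(S)}{1-p}-\frac1p\sum_{v\in T}\big(\Sigma(S+v)-\Sigma(S)\big)\Big].$$
Define
$$\Theta=\sum_{a\le j}\lambda_a^{-1}(D_S\phi_a)(D_S\phi_a)^{\mathsf T},\qquad\gamma_v=A_v^{\mathsf T}\Theta A_v=\sum_{a\le j}\lambda_a\phi_a(v)^2.$$
Then $\|\Theta\|_F\le2q^2/N$ and $\Sigma(S)=\sum_{v\in S}\gamma_v$. By Ky Fan's principle, $\Sigma$ is at least the trace of any $j$-dimensional compression. Lemma 1 therefore gives $\Sigma(S+v)-\Sigma(S)\ge\gamma_v-O(q^6/N)$.

The variables $c_v=1_{v\in S}/(1-p)-1_{v\in T}/p$ are independent and centered, with variance at most $2/p$. Hence
$$\Psi'(\tau)\le\frac{2q^2}{N^2}\,\mathbb E\Big\|\sum_vc_vA_vA_v^{\mathsf T}\Big\|_F+O(q^6/N)=O(q^2/\sqrt t).\tag{3}$$

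*Lower bound.* Condition on $S=S_{\tau_0}$. The set $S'=S_{\tau_0+r}$ arises by deleting each vertex of $S$ with probability $p'=1-e^{-r/N}$. We have $\mathbb EY=-p'I$, so Lemma 1 gives
$$\mathbb E\,\Sigma(S')\ge(1-p')\Sigma(S)-O(q^6r^2/N).\tag{4}$$

Suppose now that $\lambda_j-\lambda_{j+1}\le g$. Apply Lemma 1 with $j+1$ vectors, and let $B$ be the last $2\times2$ block of $\Lambda+\frac12(Y\Lambda+\Lambda Y)$. In the trace we may replace $B_{11}$ by the top eigenvalue of $B$. This gains $|b|-b_1$, where
$$b=\big(\tfrac12(B_{11}-B_{22}),\,B_{12}\big),\qquad|\mathbb Eb|\le g.$$

Write $x=\phi_j(v)$ and $y=\phi_{j+1}(v)$. Deleting $v$ subtracts from $b$ the vector
$$\beta_v=\tfrac12\big(\lambda_jx^2-\lambda_{j+1}y^2,\ (\lambda_j+\lambda_{j+1})xy\big).$$
It satisfies $\frac12(\lambda_jx^2+\lambda_{j+1}y^2)\le|\beta_v|=O(q)$. Thus $\sum_{v\in S}|\beta_v|\ge N/(4q)$, and Cauchy–Schwarz gives
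$$\sigma^2:=\mathbb E|b-\mathbb Eb|^2\ge cr/q^2=cq^2g^2.$$
By independence, $\mathbb E|b-\mathbb Eb|^4\le3\sigma^4+O(q^2\sigma^2)=O(\sigma^4)$. Hölder's inequality then gives $\mathbb E|b-\mathbb Eb|\ge c\sigma$. So the expected gain over (4) is at least $cqg-2g\ge g$.

Averaging over $S$ and comparing with (3),
$$g\Pr(\lambda_j-\lambda_{j+1}\le g)=O\big(q^2r/\sqrt t+q^6r^2/N\big).$$
The lemma follows because $N\ge q^{121}\sqrt t$. ∎

### A.3 A determinant for each vertex

For $u\in V$, put
$$M_u=A-\mathbf 1A_u^{\mathsf T},\qquad Q_u^S(z)=\det\big(I-(M_u)_S/z\big).$$
Let $K(z)=(I-A_S/z)^{-1}$. For $u\in S$, the matrix determinant lemma and $K=I+A_SK/z$ give
$$Q_u^S(z)=\det(I-A_S/z)\,(K\mathbf 1)_u.\tag{5}$$
By the Schur complement formula, deleting $v$ multiplies $\det(I-A_S/z)$ by $K_{vv}$ and replaces $K_{xy}$ by $K_{xy}-K_{xv}K_{vy}/K_{vv}$. For distinct $u,v\in S$ we get
$$Q_u^{S-v}=K_{vv}Q_u^S-K_{uv}Q_v^S.\tag{6}$$

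Call an eigenvalue $\mu$ of $(M_u)_S$ a *root* of $Q_u^S$ if $|\mu|\ge N/(10q)$.

**Lemma 3.** *The function $Q=Q_u^S$ has $O(q^2)$ roots. For $|z|,|z'|\in[N/(5q),2N]$,*
$$\frac{Q'(z)}{Q(z)}=\sum_{\text{roots }\mu}\frac1{z-\mu}+O(q^3/N).$$
*If $z$ is at distance at least $1$ from the roots, then*
$$|Q(z)|\ge N^{-Cq^2},\qquad|Q(z')|\le(2+|z-z'|)^{Cq^2}|Q(z)|.$$

*Proof.* We have $Q(z)=\prod(1-\mu/z)$ over all eigenvalues, with $\sum|\mu|^2\le4N^2$ and $|\sum\mu|\le2N$. So there are at most $400q^2$ roots, of total modulus at most $40qN$.

The other eigenvalues therefore have sum $O(qN)$, and they satisfy $|\mu/z|\le1/2$. Expanding logarithms, they contribute $O(q^2)$ to $\log|Q|$ and $O(q^3/N)$ to $Q'/Q$.

A root contributes $1/(z-\mu)-1/z$ to $Q'/Q$. If $|z-\mu|\ge1$, its factor has modulus at least $1/(2N)$ at $z$. That modulus grows by a factor of at most $(1+|z-z'|)^2$ at $z'$. ∎

### A.4 Stability in a moving frame

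We use the following theorem of OpenAI (2026). Appendix D includes a proof.

**Sensitivity bound.** *Let $f$ be the sign of a real polynomial of degree at most $d$ on $\{0,1\}^m$, with $\operatorname{sgn}(0)=1$. At a uniformly random point, the expected number of coordinates whose flip changes $f$ is at most $8d\sqrt m$.*

To apply it, generate $T$ as a uniformly random subset of a set $T_0$ that contains each vertex with probability $2t/N$. Whether flipping $v$ changes the sign is independent of the event $v\in T_0$. For $v$ uniform in $V$, the signs at $T$ and $T\cup\{v\}$ therefore differ with probability at most
$$\frac{8d\,\mathbb E\sqrt{|T_0|}}{2t}\le\frac{6d}{\sqrt t}.$$

Identify $\mathbb C^2$ with $\mathbb R^4$. A random hyperplane separates two nonzero vectors with probability equal to their angle divided by $\pi$. Hence every polynomial map $\mathbf p$ into $\mathbb C^2$ of degree at most $d$ satisfies
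$$\mathbb E\,\angle\big(\mathbf p(1_T),\mathbf p(1_{T\cup\{v\}})\big)\le6\pi d/\sqrt t,\tag{7}$$
where the angle counts as $0$ if either vector vanishes.

Fix $u,w\in V$, a scale $\beta>0$, and $\zeta,\zeta'\in\mathbb C$ of modulus at most $q^{41}$. Define
$$\mathbf h(S)=\big(Q_u^S(\lambda_i(S)+\zeta),\ \beta\,Q_w^S(\lambda_i(S)+\zeta')\big).$$
Call $S$ *admissible* if:

- $|V\setminus S|\le3t$;
- $\lambda_i(S)$ is at distance at least $1$ from every $\lambda_a(S)$ with $a\ne i$;
- each of the two arguments is at distance at least $1$ from the roots of its determinant.

**Lemma 4.** *For $v$ uniform in $V$,*
$$\Pr\big(S\text{ and }S-v\text{ are admissible and }\angle(\mathbf h(S),\mathbf h(S-v))>q^{-60}\big)=O(q^{74}/\sqrt t).$$

*Proof.* We construct a polynomial map of degree $q^{14}$ whose angle with $\mathbf h$ is $O(e^{-q})$ on admissible sets. The lemma then follows from (7) and Markov's inequality.

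*Complex weights.* At most $25q^2$ eigenvalues of $A$ exceed $N/(5q)$. So we can choose $\theta\in[N/(4q),N/(2q)]$ at distance at least $2N/q^5$ from the spectrum. Let $k$ eigenvalues exceed $\theta$. Then $i\le k\le16q^2$.

On the ball $\mathcal D=\{x\in\mathbb C^V:\|x\|_2<\sqrt N/q^5\}$ we have $\|AD_x\|<N/q^5$. By the Bauer–Fike theorem and continuity, exactly $k$ eigenvalues $\lambda_1(x),\dots,\lambda_k(x)$ of $A(I-D_x)$ have real part above $\theta$. At $x=1_T$ with $|T|\le3t$, they are $\lambda_1(S),\dots,\lambda_k(S)$.

Put $Q_u(x;z)=\det(I-M_u(I-D_x)/z)$, so that $Q_u(1_T;z)=Q_u^S(z)$. The inequality
$$|\det(I-X)|\le\exp\big(|\operatorname{tr}X|+\|X\|_F^2/2\big)\tag{8}$$
gives $|Q_u(x;z)|\le e^{Cq^2}$ for $x\in\mathcal D$ and $|z|\ge N/(5q)$.

*Sorting weights.* Let $\mathcal N$ consist of the powers of two in $[1,t^3]$, together with all differences $\lambda_a(V)-\lambda_b(V)\ge1$ for $a<b\le k$. Define
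$$\nu(y)=\prod_{s\in\mathcal N}(y+s)^{2q^4}.$$
For $y\ge0$ we have $\nu(y)\ge1$ and $\nu(y)\ge\nu(-y)\ge0$. We claim that if $S$ is admissible and $y=\lambda_a(S)-\lambda_b(S)\ge1$ with $a<b\le k$, then
$$\nu(-y)/\nu(y)\le(2+y)^{-q^3/2}.\tag{9}$$
If $y\le t^3$, a power of two lies in $(y/2,y]$. The ratio is then at most $9^{-q^4}$, which suffices because $\log t\le q$. If $y>t^3$, then by (2) some element of $\mathcal N$ is within $t^2$ of $y$. The ratio is then at most $(t^2/y)^{2q^4}\le y^{-2q^4/3}$.

For a permutation $\sigma$ of $\{1,\dots,k\}$, set
$$\omega_\sigma(x)=\prod_{a<b}\nu\big(\lambda_{\sigma(a)}(x)-\lambda_{\sigma(b)}(x)\big),\qquad H(x)=\sum_\sigma\omega_\sigma(x)\,Q_u\big(x;\lambda_{\sigma(i)}(x)+\zeta\big).$$
By inclusion–exclusion, $H$ is a polynomial in the sums $\sum_a\lambda_a^m$ and $\sum_a\lambda_a^mQ_u(x;\lambda_a+\zeta)$. These sums are contour integrals of the trace of the resolvent, so $H$ is holomorphic on $\mathcal D$. Each $\omega_\sigma$ has $O(q^{12})$ linear factors, so $|H|\le N^{Cq^{12}}$ on $\mathcal D$.

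Now let $S$ be admissible and $x=1_T$. If $\sigma(i)\ne i$, then $\sigma$ reverses a pair of eigenvalues whose difference $y$ satisfies $y\ge|\lambda_{\sigma(i)}-\lambda_i|\ge1$. Indeed, if $\sigma(i)>i$, some index at most $i$ appears after position $i$, and the other case is symmetric.

By (9) and Lemma 3, the term of such a $\sigma$ has modulus at most
$$3^{-q^3/2+Cq^2}\,\omega_{\rm id}\,|Q_u^S(\lambda_i+\zeta)|.$$
There are at most $k!\le e^{Cq^2\log q}$ terms. Therefore
$$H(1_T)=\Omega\,Q_u^S(\lambda_i+\zeta)\,\big(1+O(e^{-q})\big),\qquad\Omega=\sum_{\sigma(i)=i}\omega_\sigma\ge1.$$
In particular, $|H(1_T)|\ge N^{-Cq^2}$.

*Truncation.* The function $s\mapsto H(s1_T)$ is holomorphic for $|s|<R$, where
$$R=q^{-5}\sqrt{N/(3t)}\ge(N/t)^{1/4}\ge\max\big(2,N^{1/(4q)}\big).$$
The last inequality uses $\log t\le q$. By Cauchy's estimates, the Taylor polynomial of $H$ of degree $q^{14}$ has error at most $N^{Cq^{12}-q^{13}/4}$ at $1_T$. This is a relative error of $O(e^{-q})$.

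Treat the second coordinate in the same way. The positive factor $\Omega$ is common to both coordinates, so it does not affect the angle. ∎

### A.5 A small overlap forces instability

Let $\mathcal B$ be the event that:

- $|T|\le2t$;
- $\lambda=\lambda_i(S)$ is at distance more than $g=q^{66}$ from every $\lambda_a(S)$ with $a\neq i$;
- its unit eigenvector satisfies $|\langle\phi,\mathbf 1\rangle|<N^{-q^3}$.

By Lemma 2 and Chebyshev's inequality, it remains to prove $\Pr(\mathcal B)=O(q^{97}/\sqrt t)$. Fix $S\in\mathcal B$.

**A root near $\lambda$.** By (5), for every $u\in S$,
$$Q_u^S(\lambda)=\phi_u\langle\phi,\mathbf 1\rangle\prod_{a\ne i}(1-\lambda_a/\lambda).$$
By (8), the product has modulus at most $e^{Cq^2}$. Thus $|Q_u^S(\lambda)|$ is below the lower bound in Lemma 3. It follows that
$$Q_u^S\text{ has a root within distance }1\text{ of }\lambda.\tag{10}$$

**The effect of one deletion.** Let $U=\{v\in S:\phi_v^2\ge1/(2N)\}$ and $\alpha_v=\lambda\phi_v^2$. Since $\phi_v^2\le N/\lambda^2$ and $\lambda\ge N/(2q)$, for $u,v\in U$ we have
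$$|U|\ge\frac N{8q^2},\qquad\frac1{4q}\le\alpha_v\le2q,\qquad|\phi_v/\phi_u|\le3q.$$

Expand the last term of $K=I+A_S/z+A_S(z-A_S)^{-1}A_S/z$ in eigenvectors. Using $\sum_a\lambda_a^2|\phi_a(u)\phi_a(v)|\le N$, we find for $0<|\zeta|\le g/2$ that
$$K_{uv}(\lambda+\zeta)=1_{u=v}+\frac{\lambda\phi_u\phi_v}{\zeta}+O(q/g).\tag{11}$$
So $K_{vv}(\lambda+\zeta)$ has a real zero near $\zeta=-\alpha_v$. This gives an eigenvalue of $A_{S-v}$, which interlacing identifies as
$$\lambda_i(S-v)=\lambda-\alpha_v\big(1+O(q/g)\big).\tag{12}$$

**The instability claim.** Draw $\zeta$ uniformly from the disc of radius $Z=q^{41}$. Call $(u,w,v,\zeta)$ *unstable* if the event of Lemma 4 occurs for at least one of these parameter choices:

- vertices $(u,w)$, offsets $(\zeta,\zeta)$, and scale $1$;
- vertices $(u,u)$, offsets $(\zeta,-\zeta)$, and scale $2^m$ for an integer $|m|\le q^3$.

*Claim. If $u,w,v$ are independent and uniform in $U$, the tuple is unstable with probability at least $q^{-14}$.*

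The claim finishes the proof. Indeed, drawing the three vertices from $V$ and averaging over $S$, Lemma 4 gives
$$\Pr(\mathcal B)\,(8q^2)^{-3}q^{-14}=O(q^{77}/\sqrt t).$$

Suppose the claim is false, and put $\rho=q^{33}$. Call a tuple *good* if:

- its vertices are distinct and it is not unstable;
- $\lambda\pm\zeta$ are at distance at least $\rho$ from the roots of $Q_u^S$, $Q_w^S$ and $Q_v^S$;
- $\lambda_i(S-v)\pm\zeta$ are at distance at least $1$ from the roots of $Q_u^{S-v}$ and $Q_w^{S-v}$.

The excluded discs cover a fraction $O(q^2\rho^2/Z^2)$ of the values of $\zeta$. So a tuple is good with probability $1-O(q^{-14})$.

For a good tuple, $S$ and $S-v$ are admissible for all the listed parameters, using (2) for the gaps of $S-v$. All the corresponding angles are therefore at most $q^{-60}$. Also $|\zeta|\ge\rho-1$, by (10).

Write
$$f_u(\zeta)=\frac{Q_u^S(\lambda+\zeta)}{\phi_u},\qquad\hat f_u(\zeta)=\frac{Q_u^{S-v}(\lambda_i(S-v)+\zeta)}{\phi_u},\qquad\ell_u=\frac{f_u'}{f_u}.$$
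For a good tuple and $|h|\le3q$, Lemma 3 gives $\ell_u(\zeta)=O(q^2/\rho)$ and
$$f_u(\zeta+h)=f_u(\zeta)\big(1+h\ell_u(\zeta)+O(q^6/\rho^2)\big),$$
and likewise for $w$ and $v$. Substituting this, (11) and (12) into (6) yields
$$\hat f_u=f_u+\alpha_v\Big(\frac{f_u-f_v}{\zeta}-\ell_uf_u\Big)+O(q^{-60})\big(|f_u|+|f_v|\big).\tag{13}$$
The same formula holds with $w$ in place of $u$, and at $-\zeta$.

**Step 1: the functions $f_u$ nearly agree.** Put $m=|f_u|+|f_w|$. The angle bound for the first parameter choice gives
$$|\hat f_uf_w-\hat f_wf_u|=O(q^{-60})\,m(m+|f_v|).$$
Insert (13) and multiply by $|\zeta|/\alpha_v\le4q^{42}$ to get
$$\big|f_v(f_u-f_w)+\zeta(\ell_w-\ell_u)f_uf_w\big|=O(q^{-18})\,m(m+|f_v|).\tag{14}$$

Draw two independent pairs $(u,w)$ and $(v,v')$ from $U$. With probability $1-O(q^{-14})$, every ordered triple of these four vertices forms a good tuple with $\zeta$. By symmetry, assume $|f_v|+|f_{v'}|\ge m$.

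The second term in (14) does not depend on $v$. Subtracting the expressions for $v$ and $v'$ therefore gives
$$\delta(u,w)\,\delta(v,v')=O(q^{-18}),\qquad\text{where }\delta(x,y)=\frac{|f_x-f_y|}{|f_x|+|f_y|}.$$
Let $\psi(\zeta)=\Pr(\delta(u,v)>Cq^{-9}\mid\zeta)$, with $C$ large. The two pairs are independent given $\zeta$, so $\mathbb E\psi^2=O(q^{-14})$. Hence $\mathbb E\psi=O(q^{-7})$.

**Step 2: $\ell_u$ is nearly even.** With probability $1-O(q^{-7})$, the tuple is good and $\delta(u,v)=O(q^{-9})$ at both $\zeta$ and $-\zeta$. At both points, (13) then becomes
$$\hat f_u/f_u=1-\alpha_v\big(\ell_u+O(q^{-42})\big).$$
By Lemma 3, $|f_u(\zeta)/f_u(-\zeta)|$ lies between $2^{-q^3}$ and $2^{q^3}$. So one of the listed scales makes the two coordinates of $\mathbf h(S)$ equal in modulus up to a factor of $2$.

The angle bound for that scale shows that the two values of $\hat f_u/f_u$ differ by $O(q^{-60})$. Consequently
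$$X:=\zeta\big(\ell_u(\zeta)-\ell_u(-\zeta)\big)=O(1/q).$$
We conclude that $\Pr(|X|\ge1)=O(q^{-7})$.

**Step 3: the winding number.** By the argument principle, the mean of $X$ over almost every circle centered at $0$ is twice the number of zeros of $f_u$ inside it. By (10), this mean is at least $2$ once the radius exceeds $1$. Hence $\mathbb E|X|\ge3/2$.

On the other hand, $\mathbb E|\zeta-a|^{-3/2}=O(Z^{-3/2})$ uniformly in $a\in\mathbb C$. Lemma 3 and Minkowski's inequality then give $\|X\|_{3/2}=O(q^2)$. By Hölder's inequality,
$$\tfrac32\le1+O(q^2)\Pr(|X|\ge1)^{1/3}.$$
So $\Pr(|X|\ge1)\ge cq^{-6}$, which contradicts Step 2. This proves the claim and Theorem 1. ∎

## B. Proofs of Corollary 1 and Theorem 2

**Corollary 1.** Sample a graph whose size $N$ is Poisson with mean $2n$, and delete each vertex with probability $1/2$. The result has the required law. Except with exponentially small probability, $n\le N\le3n$. Condition on the larger graph and apply Theorem 1 with $t=N/2$ and $\epsilon=n^{-1/250}/3$. The failure probability is $O(n^{111/250-1/2})=O(n^{-1/20})$. ∎

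**Theorem 2.** Work on the event of Theorem 1, intersected with $|T|\le3t/2$. The latter fails with probability at most $4/t$, and it ensures $|S|\ge N/4$.

*Part 1.* Let $(\lambda,\phi)$ be a leading eigenpair, and put
$$f(y)=(y/\lambda)^m\prod_\mu\frac{y-\mu}{\lambda-\mu}.$$
The product runs over the at most $4q^2$ other eigenvalues with $|\mu|\ge|\lambda|/2$. Then $f(\lambda)=1$, and $|f|\le2^{-m}(2N)^{4q^2}$ on the rest of the spectrum. Hence
$$\Big\|\frac{f(A_S)\mathbf 1}{\langle\phi,\mathbf 1\rangle}-\phi\Big\|\le2^{-m}(2N)^{4q^2}N^{q^3+1/2}.$$
This is at most $1/N$ for some $m=O(q^3\log N)$.

*Part 2.* The walk counts of length at most $L$ lie in the range of $P$. So $\|(I-P)\phi\|\le1/N$ for each leading eigenvector.

Split $A_S$ into its leading part and a remainder of norm at most $\epsilon N$. Since $\sum\lambda^2\le N^2$, the leading part multiplied by $I-P$ has Frobenius norm at most $1$. Thus $\|(I-P)A_S\|\le\epsilon N+1$. Now use
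$$A_S-\bar A=(I-P)A_S+PA_S(I-P).$$

*Part 3.* In $\hat t(F)$, replace $\bar A$ by $A_S$ one pair $ab$ at a time. With the other images fixed, each change is a bilinear form of $A_S-\bar A$ on two vectors with entries in $[0,1]$. Each replacement therefore costs at most $\|A_S-\bar A\|/|S|$.

Restricting to injective maps costs at most $\binom k2/|S|$. Passing from $\mathcal G_S$ to $\mathcal G$ costs at most $k|T|/N$. ∎

## C. Proof of Proposition 1

*Part 1.* The numbers of vertices lost by the two cliques are independent and identically distributed. Each is within $2\sqrt t$ of $t/2$ with probability at least $7/8$. By Cauchy–Schwarz, they take the same value in this range with probability at least $c/\sqrt t$. The two remaining cliques are then equal, with at least $N/4-2\sqrt N$ vertices each.

*Part 2.* With probability at least $1/2$, at most $2t$ vertices are deleted. At least two cliques are then untouched.

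*Part 3.* Let $V=\mathbb F_2^m$ with $m$ even, equipped with a nondegenerate alternating form. Join $x$ and $y$ when $\langle x,y\rangle=1$. If $|T|<m$, choose $a\ne0$ orthogonal to $T$.

The $N/2$ vertices with $\langle x,a\rangle=1$ all survive, and they form $N/4$ pairs $\{x,x+a\}$. Every other vertex is adjacent to both members of a pair or to neither. Any two pairs are joined by a perfect matching. So the partition into these pairs and singletons is equitable.

Replacing any of the matchings by the complementary matching preserves all neighbor counts between parts, and hence all color histograms. This gives $2^{\binom{N/4}2}$ graphs. At most
$$N!\sum_{j\le cN^2}\binom{N^2}{j}$$
graphs are within $cN^2$ edits of a copy of $\mathcal G_S$. This is fewer when $c$ is small and $N$ is large. ∎

## D. Review of the Sensitivity Bound

This theorem is due to OpenAI (2026). We include a proof for completeness and claim no credit for it.

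Work on $\{\pm1\}^m$, and add a small positive constant to the polynomial $p$ so that it has no zeros and keeps its signs. For matrices indexed by the cube, write $\|X\|_*^2=2^{-m}\sum_{x,y}|X_{xy}|^2$.

Let $\mathcal F_j$ be $\sqrt{|p|}$ times the space of polynomials of degree at most $j$. Let $\Pi_j$ project orthogonally onto $\mathcal F_j\ominus\mathcal F_{j-1}$, which has dimension $\binom mj$. Put $M=\sum_j(j-m/2)\Pi_j$, so that $\|M\|_*^2=m/4$. Let $w_k$ be the contribution to $\|M\|_*^2$ from entries at Hamming distance $k$.

**Neighboring entries.** Multiplication $X_a$ by a coordinate is symmetric and maps $\mathcal F_j$ into $\mathcal F_{j+1}$, so it is block tridiagonal. With $R=e^{\mathrm i\pi M/2}$,
$$[M,X_a]=\frac{RX_aR^*-R^*X_aR}{2\mathrm i}.$$
Hence $\|[M,X_a]\|\le1$. It follows that $|M_{xy}|\le1/2$ for $x\ne y$, and that $\sum_kkw_k\le m/4=\sum_kw_k$. Therefore $w_1\ge m/4-2w_0$.

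**An approximate anticommutation.** Let $h$ be multiplication by $\operatorname{sgn}(p)\prod_ax_a$. Then $\Pi_rh\Pi_s=0$ when $r+s+d<m$. The weights $\|\Pi_rh\Pi_s\|_*^2$ define a distribution on $(r,s)$ with binomial marginals.

Under this distribution, $\xi=r-m/2$ and $\xi'=m/2-s$ have the same law, and $\xi-\xi'\ge-d$. The variable $\Delta=\xi|\xi|-\xi'|\xi'|$ has mean zero. Its negative part is at most $d(|\xi|+|\xi'|)$, and $(\xi-\xi')^2\le2|\Delta|$. Thus
$$\|Mh+hM\|_*^2=\mathbb E(\xi-\xi')^2\le4d\sqrt m.$$

**Conclusion.** Let $\mathcal I$ be the average sensitivity, and let $w_1'$ be the part of $w_1$ on edges where the sign of $p$ changes. On those edges and on the diagonal, $h(x)=h(y)$. The last display therefore gives $w_0+w_1'\le d\sqrt m$. Finally,
$$m/4-2w_0\le w_1\le w_1'+(m-\mathcal I)/4,$$
so $\mathcal I\le8w_0+4w_1'\le8d\sqrt m$. ∎
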